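# Top-k Attention Can Learn Exponentially Faster than Full Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Top-k attention has been observed to train in fewer steps than full attention, and this has been attributed to the small spread, or *dispersion*, of the scores it keeps. The supporting theory compares upper bounds, so it does not show that full attention is ever slower. We prove that the gap can be exponential.

We give a parity task on $L$ tokens that one transformer block can represent with either form of attention. With the top-k mask, gradient descent learns it in $\mathrm{poly}(L)$ steps. Without the mask, or with any input-agnostic mask, the same network and algorithm need $2^{\Omega(L)}$ steps. The lower bound persists at every fixed depth, at every polynomially bounded inverse temperature, and for noisy gradient descent.

The cause is that a randomly initialized softmax cannot discard the irrelevant tokens while weighting the relevant ones evenly. We show that this failure in the first block leaves every later feature with exponentially small correlation to the label.

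## 1 Introduction

Sparse attention was introduced to lower the cost of transformers, and it is usually judged by how well it imitates full attention. Ram et al. (2025) found that it can do better than the model it imitates. In their experiments with matched hyperparameters, top-k attention (Gupta et al., 2021) converged up to about nine times faster than full attention. Banded and block-local attention gave no such gain.

Their explanation is that top-k attention reduces the *semantic dispersion*, the range of the unmasked query-key scores. A smaller dispersion improves their upper bound on the Lipschitz constant of the loss. However, a worse upper bound does not imply slower learning. The advantage might be at most a constant factor, or it might disappear once the temperature, depth or step size of the full attention model is tuned.

**Contributions.** We ask: "Is there a task that both forms of attention can represent, but that gradient descent learns efficiently only with the top-k mask?" We show that there is.

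- (§4) We prove an exponential separation in learning time on a parity of $k$ marked tokens.
  - Top-k attention reaches small test loss in polynomially many steps, with an exponent independent of $k$.
  - Full attention has an equally good solution with polynomially bounded weights. Yet it stays at the loss of random guessing for a number of steps exponential in $k$. For $k=\lfloor L/2\rfloor$, so does every input-agnostic mask.
- (§5) We identify dispersion as the cause.
  - Unless the first block averages the marked tokens almost exactly, no independently chosen function of its output correlates with the label. This holds at finite width, for ReLU, and at every temperature.
  - Softmax, sparsemax and entmax almost never form this average at initialization, because their weights are convex in the scores. Top-k attention also fails when its dispersion is large, so sparsity alone is not enough.

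**Outline.** Section 2 reviews earlier work, and Section 3 defines the model and the task. Section 4 states the separation, Section 5 explains it, and Section 6 concludes. The appendix contains the limitations and all proofs.

## 2 Related Work

**Sparse attention and the limits of softmax.** Fan and Tan (2026) bound the generalization error of attention with a fixed sparse support. Veličković et al. (2024) show that softmax with bounded scores loses its sharpness on long inputs. Zhou et al. (2024) describe a trade-off between suppressing irrelevant entries and retaining several relevant ones, for softmax and its sparse variants. Yu et al. (2026) prove a parameter lower bound for retrieving the $k$-th ranked token with a softmax head. Sanford et al. (2023) introduce sparse averaging, on which our task builds.

These works concern approximation or capacity. In our setting both models can represent the target, and they differ in training time. Our Lemma 1 is a probabilistic form of the trade-off described by Zhou et al.

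**Lower bounds for gradient-based learning.** Most lower bounds hide the target in a large class of nearly orthogonal functions (Shalev-Shwartz et al., 2017; Abbe and Sandon, 2020; Kim and Suzuki, 2024). Such arguments apply equally to both forms of attention, so they cannot separate them. The closest earlier result is by Abbe et al. (2024). They show that a two-layer ReLU network learns the full parity from a Rademacher initialization, while noisy gradient descent on the correlation loss fails from a Gaussian one.

We use their comparison with a label-free process, which goes back to Abbe and Sandon, to prove Theorem 2(c). Our two models share one Gaussian initialization and differ only in the mask. The main new ingredient is Theorem 3, which controls a transformer of any depth through its first block.

## 3 Problem Setup

**Notation.** The size parameter $n$ is sufficiently large. The context length $L$ and the sparsity $k$ satisfy $3\le k<L\le n$. Tokens lie in $\mathbb R^d$, where $d=n^2$, with basis $e_0,\dots,e_{d-1}$. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. The positive constants $C,c$ are absolute and may change from line to line. An event has *overwhelming probability* if it fails with probability at most $e^{-cn^2}$.

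**Task.** Draw the following independently:

- a uniform $k$-subset $S\subset[L]$ of *marked* positions;
- uniform bits $b\in\{\pm1\}^L$;
- a matrix $\Xi\in\mathbb R^{d\times L}$ whose row $0$ is zero and whose other entries are independent centered Gaussians of variance $n^{-4}$.

Let $\Pi=I-\mathbf 1_S\mathbf 1_S^\top/k$, and let $\gamma=n^{-C_0}$ for a large absolute constant $C_0$. The input $X=[x_1,\dots,x_L]$ and its label are
$$X=e_0\mathbf 1_S^\top+\gamma\, e_1b^\top+\Xi\Pi,\qquad y=\prod_{j\in S}b_j .$$
Each token thus carries a marker, a faint bit, and noise. The noise is centered over the marked tokens, so their mean is
$$z_s=e_0+(\gamma s/k)\,e_1,\qquad s=\sum_{j\in S}b_j .$$
The sum $s$ determines the label, which we also write as $y_s$.

**Transformer block.** We use the block of Ram et al. with $H\le n$ heads and the RMS normalization $\mathsf{LN}(u)=u/\sqrt{|u|^2+n^{-4}}$. A readout token $x_0=e_2$ acts as a query but not as a key. For $i=0,\dots,L$,
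$$a_{h,i}=\mathsf A(X^\top W_hx_i),\qquad u_i=\mathsf{LN}\Big(x_i+\sum_hV_hXa_{h,i}\Big),$$
$$\mathsf{TF}(X)_i=\mathsf{LN}\big(u_i+R^\top\sigma(Pu_i)\big).$$
Here $W_h,V_h\in\mathbb R^{d\times d}$ and $P,R\in\mathbb R^{m\times d}$.

**Masked softmax.** An *attention rule* $\mathsf A$ maps scores $z\in\mathbb R^L$ to a probability vector and is unchanged when a constant is added to all scores. It may vary with the head and the query position. Full attention is the softmax. Input-agnostic attention is the softmax restricted to a fixed mask $M\subset[L]$. Top-k attention is the softmax restricted to the $k$ largest scores, and backpropagation treats its mask as constant.

**Complete model.** We stack $\tau$ blocks with parameters $\theta$. Let $\phi_\theta(X)$ be the final state of the readout token, so $|\phi_\theta|\le1$. The model is $f_\Theta(X)=\langle v,\phi_\theta(X)\rangle$, where $\Theta=(v,\theta)$.

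**Initialization.** All entries are independent centered Gaussians. Each matrix, and $v$, has its own standard deviation, which we call its *scale*. The scale $\beta_h$ of $W_h$ is the inverse temperature.

**Definition 1.** An initialization is *regular* if its first block satisfies the following.

1. The scales of $V_h$, $P$ and $R$ are $\nu_h/\sqrt d$, $1$ and $\rho/\sqrt{md}$, with $\nu_h,\rho\in[1/n,n]$.
2. The width satisfies $m\ge n^{C_0}$.
3. We have $|\sigma(t)|\le1+|t|$. For each $\lambda\in[1/2,2]$, the function $\sigma(\lambda\,\cdot)$ has distance at least $1/n$ from the affine functions in standard Gaussian $L^2$.

The temperatures and the later blocks are unrestricted, and the usual fan-in scaling is within the allowed range. Condition 3 holds for ReLU. It also holds, uniformly in $G\ge1$, for $\sin(Gt)$ and for $\sigma_G(t)=\mathsf{GELU}(Gt)/G$, which is within $1/G$ of ReLU. Indeed, the distance in question is continuous, positive, and has a positive limit as $G\to\infty$.

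**Training.** Let $\mathcal L$ denote the population loss, that is, the test loss. We consider two algorithms.

- *Gradient descent* uses the cross-entropy loss $\log(1+e^{-yf})$ and starts from $v=0$. It has step size $\eta_v$ for $v$ and $\eta_\theta$ for $\theta$. *SGD* replaces $\nabla\mathcal L$ by the gradient on a fresh minibatch.
- *Noisy gradient descent* uses the sigmoid loss $1/(1+e^{yf})$. It updates each parameter matrix by $Y\leftarrow\kappa_YY-\eta_Y(\nabla_Y\mathcal L+\varsigma\zeta)$, where $\zeta$ is fresh standard Gaussian noise.

The weight decay $\kappa_Y$ is *balanced* if $\kappa_Y=(1-\eta_Y^2\varsigma^2/s_Y^2)^{1/2}$. Here $s_Y$ is the initial scale of $Y$, or $1$ if that scale is zero. With balanced decay, the noise alone preserves every nonzero scale.

## 4 Learning Convergence and Generalization

We begin with top-k attention (see the proof in Appendix D.2).

**Theorem 1.** *Fix a depth $\tau$. There are an absolute constant $C_1\ge C_0$ and a constant $C_2=C_2(\tau)$ such that the following holds. Take one head, $m=G=n^{C_1}$ and $v=0$. In the first block take $\nu=1$, $\beta=n^{-3C_1}$ and scale $1$ for $P$. In later blocks take scale $0$ for $V,R$ and scale $1$ for $W,P$. Each statement below has probability at least $2/5$.*

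*(a) Let $\sigma=\sigma_G$ and $\rho=1$. Run gradient descent, or SGD with any batch size, on the top-k model with $\eta_v=1$ and $\eta_\theta\le n^{-C_2}$. The first $n^{C_1}$ iterates have average test loss at most $1/n$.*

*(b) Let $\sigma(t)=\sin(Gt)$ and $\rho=n$. Run noisy gradient descent on the top-k model with all step sizes equal to $n$, noise $\varsigma=n^{-C_2}$ and balanced weight decay. After one step the test loss is $o(1)$.*

*(c) Take the initial weights in (a), use full attention, and replace the first $W$ by $4C_1(\log n)\,e_0e_2^\top$. Some readout with $|v|\le n^{C_1}$ has test loss at most $1/n$.*

Part (c) shows that full attention is expressive enough. Training nevertheless fails to find such a solution. Define
$$N=n^k\ \text{ for full attention},\qquad N=\binom Lk\ \text{ for input-agnostic masks}.$$

**Theorem 2.** *There are absolute constants $C_3,C_4$ such that the following holds. Consider a regularly initialized model of depth $\tau$, with full attention or arbitrary input-agnostic masks, and with activation $\sigma_G$ or $\sin(G\,\cdot)$. Let $\Lambda\ge n^2$ bound the number of parameters, all scales, and $G$. Suppose that $\Lambda^{C_3\tau}\le N$. Each statement below has probability at least $1-N^{-1/25}$.*

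*(a) For every $\theta$ within distance $\Lambda^{-C_4\tau}$ of its initial value, and every $v$, the cross-entropy test loss is at least $\log2-|v|N^{-1/12}$.*

*(b) Gradient descent with $\eta_v\le1$ and $\eta_\theta\le\Lambda$ has test loss at least $\log2-N^{-1/12}$ throughout its first $N^{1/40}$ steps.*

*(c) Fix $T\le N^{1/40}$. After $T$ steps of noisy gradient descent with $\varsigma\ge1/\Lambda$ and balanced weight decay, the test accuracy is at most $1/2+N^{-1/4}$.*

The proof is in Appendix C.3. Part (c) also holds for any other deterministic schedule of step sizes and decays under which the noise alone keeps the weights regular, with scales at most $\Lambda$.

The initializations in Theorem 1 are regular, so the two theorems apply to the same network.

**Corollary 1.** *Let $L=n$ and $k=\lfloor L/2\rfloor$, and fix the depth. With the same initialization and hyperparameters, gradient descent learns the task in $\mathrm{poly}(L)$ steps with top-k attention. It needs $2^{\Omega(L)}$ steps with full attention or any input-agnostic mask. The same holds for noisy gradient descent.*

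This follows from $N\ge2^L/(L+1)$. In this regime $\Lambda$ may be as large as $2^{cL/\tau}$, and the failure probability in Theorem 2 is exponentially small. Hence a polynomial number of restarts, with any of the permitted temperatures, widths, heads or step sizes, does not close the gap. A few restarts make the top-k model succeed with high probability.

Constant sparsity already gives arbitrarily large polynomial gaps. For large fixed $k$, full attention needs $n^{k/40}$ steps, while top-k attention needs at most $n^{C_1}$.

## 5 Theoretical Understanding

We first reduce the lower bound to one property of one attention vector. We then determine which rules have this property.

### 5.1 From Lack of Focus to a Flat Loss

**Definition 2.** Let $a$ be the attention vector of the readout token in head 1 of the first block. The head is *focused* if $|\Pi a|\le n^{-6}$, that is, if $a$ is almost uniform on $S$ and almost zero elsewhere. The *focus probability* $p$ is taken over the initialization and the input.

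**Theorem 3.** *Consider a regular first block with any attention rules and any temperatures. Let $F$ be any measurable map from $\mathbb R^{d\times(L+1)}$ to a Euclidean unit ball. It may be random, provided that it is independent of the weights of the block. Then*
$$\mathbb E\,\Big|\mathbb E_{X,y}\big[y\,F(\mathsf{TF}(X))\big]\Big|^2\le C\,(p+n^{-k}).$$
*The bound remains valid if the scales of $V_h,P,R$ are increased by factors of at most $2$.*

The proof is in Appendix C.1. Since $F$ is arbitrary, it can stand for all later blocks and for the sign of the output.

The idea is to write the squared correlation as an expectation over two independent inputs. If the head is not focused, noise enters both readout tokens. Any $k-1$ of the tokens from the two inputs then have linearly independent states. Averaging over the Gaussian weights therefore gives a function of the bits that is analytic up to an error of order $n^{-k}$, even though the network need not be smooth. Correlation with the parity is a $k$-th order finite difference of this function, and so it is tiny. A focused head escapes the argument because its two readout states nearly coincide.

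For analytic networks, this average bound extends to a whole neighborhood of the initialization (see Appendix C.2).

**Theorem 4.** *Under the assumptions of Theorem 2, let $\psi_\Theta$ be either $\phi_\theta$ or $\tanh(f_\Theta/2)$, and set $\mathsf{cor}(\Theta)=\mathbb E_{X,y}[y\,\psi_\Theta(X)]$. With probability at least $1-CN^{-1/2}$, both $|\mathsf{cor}|$ and $\|\nabla\mathsf{cor}\|$ are at most $N^{-1/12}$ throughout the ball of radius $\Lambda^{-C_4\tau}$ around the initialization.*

### 5.2 Role of Sparse Softmax

**Definition 3.** A rule is *convex with mask $M$* if it vanishes outside the fixed set $M$ and, for each $z$, there is a convex nondecreasing function $\varphi_z$ with $\mathsf A(z)_j=\varphi_z(z_j)$ for all $j\in M$.

Softmax is convex. So are sparsemax and $\alpha$-entmax for $1<\alpha\le2$ (Peters et al., 2019). Top-k attention is not.

**Lemma 1.** *At every temperature, a convex rule has $p\le2n^{-k}$ if $M=[L]$, and $p\le3\binom Lk^{-1}$ for any $M$. Top-k attention with $\beta\ge1/n$ also has $p\le2n^{-k}$.*

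The proof is in Appendix D.1. Convexity forces a focused head to satisfy
$$\text{dispersion of the marked scores}\ \le\ 8n^{-5}\times\text{their separation from an unmarked score}.$$
Both sides scale in the same way with the temperature, so tuning it cannot help. Top-k attention faces no such constraint. Its mask depends only on the order of the scores, so shrinking them removes the dispersion and preserves the selection.

| Attention in the first block | Focus probability | Consequence |
|---|---|---|
| Full softmax | $O(n^{-k})$ | $n^{\Omega(k)}$ steps |
| Input-agnostic softmax | $O(1/\binom Lk)$ | $\binom Lk^{\Omega(1)}$ steps |
| Sparsemax or entmax | $O(n^{-k})$ | squared initial correlation $O(n^{-k})$ |
| Top-k with $\beta\ge1/n$ | $O(n^{-k})$ | squared initial correlation $O(n^{-k})$ |
| Top-k with $\beta=n^{-3C_1}$ | at least $2/5$ | $\mathrm{poly}(n)$ steps |

## 6 Conclusion

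An input-dependent mask can decide whether gradient descent takes polynomial or exponential time, even when the final solution does not need the mask. The separation comes from the quantity proposed by Ram et al.: top-k attention can select tokens while keeping their dispersion small. For full attention, the obstacle is a loss that is almost perfectly flat in the label, which a Lipschitz upper bound cannot detect.

# Appendix

## A Discussion of Limitations

1. The task is designed to reward exact averaging. The results show how large the advantage of top-k attention can be. They do not show that this mechanism accounts for the speedups measured on benchmarks.
2. The polynomial exponents are large, and the MLP is much wider than the token dimension. The lower bound excludes a first block whose branches are initialized at zero.
3. In Theorem 1 all weights may be trained, but the blocks move very little. The advantage comes from the features that the mask provides at initialization.
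4. Theorem 2(b,c) uses population gradients. Minibatch SGD and Adam are covered only through part (a), while they remain in the stated ball. Some restriction on the algorithm is unavoidable, since Theorem 1(c) gives explicit attention weights for a solution.

## B Three Tools

A standard Gaussian $a\times b$ matrix with $a\ge b$ has all its singular values within $\sqrt b+t$ of $\sqrt a$, with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). We use this without further comment.

**Lemma S1.** *Fix $U\in\mathbb R^{d\times J}$ and $Y\in\mathbb R^{D\times J}$ with $J\le2n+2$. Let $\Omega\in\mathbb R^{d\times D}$ be Gaussian of scale $1/\sqrt d$. With overwhelming probability, for all $\alpha$,*
$$|\Omega Y\alpha|\le2|Y\alpha|,\qquad |U\alpha+\Omega Y\alpha|\ge\tfrac17\big(|U\alpha|+|Y\alpha|\big).$$

*Proof.* Restrict $\Omega$ to the range of $Y$. Its norm is at most $2$. After projecting away from the range of $U$, its least singular value is at least $1/2$. Thus $Q=|U\alpha+\Omega Y\alpha|$ satisfies $|Y\alpha|\le2Q$ and $|U\alpha|\le Q+2|Y\alpha|\le5Q$. ∎

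**Lemma S2.** *For each $a$ there is a constant $C(a)$ with the following property. Let $\mathsf g_{\mu,\Sigma}$ be a Gaussian density in dimension at most $n^a$, with $n^{-a}I\preceq\Sigma\preceq n^aI$. For $F\in L^2(\mathsf g_{\mu,\Sigma})$, the integral $\int F\,\mathsf g_{\mu',\Sigma'}$ extends holomorphically to complex $\mu'$ and complex symmetric $\Sigma'$ within distance $n^{-C(a)}$ of $(\mu,\Sigma)$. On this set,*
$$\int|F\,\mathsf g_{\mu',\Sigma'}|\le2\|F\|_{L^2(\mathsf g_{\mu,\Sigma})}.$$

*Proof.* Put $g=\Sigma^{-1/2}(x-\mu)$, and expand the inverse and the log-determinant in the density formula. For $C(a)$ large, this gives
$$|\mathsf g_{\mu',\Sigma'}(x)|\le\mathsf g_{\mu,\Sigma}(x)\exp\big((1+|g|^2)/(10n^a)\big).$$
The last factor has $L^2$ norm at most $2$. Apply Cauchy–Schwarz and dominated convergence. ∎

**Lemma S3.** *Let $\Psi$ be holomorphic and bounded by $2$ on the complex ball of radius $r$ around $0$. Let $T_j$ be its Taylor polynomial of degree $j$. Suppose that $\Psi$ is also defined, and bounded by $1$, on a set of real points. On that set,*
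$$|\Psi(u)-T_j(u)|\le5(2|u|/r)^{j+1}.$$

*Proof.* By Cauchy's estimate, the term of degree $i$ has norm at most $2(|u|/r)^i$. If $|u|\le r/2$, sum the tail of the series. Otherwise use $|T_j(u)|\le4(2|u|/r)^j$ and $|\Psi(u)|\le1$. ∎

## C From Lack of Focus to a Flat Loss: Technical Details

### C.1 Proof of Theorem 3

No constant $C$ in this proof depends on $C_0$, which is chosen last. We condition on $F$ and absorb the last normalization into it.

Let $(X',y')$ be an independent sample, and use primes for the quantities attached to it. The quantity to be bounded is $\mathbb E[yy'K(X,X')]$, where
$$K(X,X')=\mathbb E_{W,V,P,R}\big\langle F(\mathsf{TF}(X)),F(\mathsf{TF}(X'))\big\rangle .$$
Fix $S$, $\Xi$ and the second sample, and put $X_t=e_0\mathbf 1_S^\top+e_1t^\top+\Xi\Pi$. We will construct a function $\tilde K(t)$ with two properties.

- **(i)** It is holomorphic and bounded by $n^{Ck}$ for $t\in\mathbb C^L$ with $|t|\le n^{-C}$.
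- **(ii)** Averaged over both samples, $|K(X_{\gamma b},X')-\tilde K(\gamma b)|$ is at most $C(p+n^{-k})$.

These properties suffice. The quantity $\mathbb E_b[y\tilde K(\gamma b)]$ equals $\gamma^k$ times an average of $(\prod_{j\in S}\partial_j)\tilde K$ over points of $[-\gamma,\gamma]^L$. By Cauchy's estimate it is at most $\gamma^kn^{Ck}$ in absolute value. This is at most $n^{-k}$ when $C_0$ is large.

Write $X^\circ$ for $X_t$ at $t=0$. With overwhelming probability, $\|\Xi\|,\|\Xi'\|\le1$, and rows $3,\dots,d-1$ of $[\Xi,\Xi']$ have least singular value at least $1/(2n)$. Otherwise we set $\tilde K=0$. On this event, for all $\alpha,\alpha'\in\mathbb R^L$ and $\lambda\in\mathbb R$,
$$|\lambda e_2+X^\circ\alpha+X'\alpha'|\ge\frac{|\Pi\alpha|+|\Pi'\alpha'|}{4n}.\tag{1}$$

**Step 1: the scores have an analytic density.** Let the columns of $E$ be an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^L$. Write $\bar X=[e_2,X]$ and $W_h=\beta_h\Omega_h$, where $\Omega_h$ is standard Gaussian. By shift invariance, all attention vectors of both samples are fixed functions of
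$$Z=\big(E^\top X_t^\top\Omega_h\bar X_t,\ E^\top X'^\top\Omega_h\bar X'\big)_{h\le H}.$$
This is a centered Gaussian vector whose covariance is polynomial in $t$. We claim that at $t=0$ the covariance is at least $n^{-C}I$.

If $\alpha\perp\mathbf 1$, then $\langle\alpha,\mathbf 1_S\rangle=\langle\alpha,\mathbf 1_S-\frac kL\mathbf 1\rangle$, and hence $|\Pi\alpha|^2\ge\frac kL|\alpha|^2$. By (1), the least singular value of $[X^\circ E,X'E]$ is at least $n^{-C}$.

The same bound holds for $\bar X^\circ$ and $\bar X'$. Indeed, the norm of $\alpha_0e_2+X^\circ\alpha$ controls $\Pi\alpha$ by (1), and it controls $\langle\alpha,\mathbf 1_S\rangle$ through coordinate $0$. It therefore controls $\alpha$, and then $\alpha_0$.

For one head, the linear functional of $Z$ with coefficient matrices $B,B'$ has variance
$$\big|X^\circ EB(\bar X^\circ)^\top+X'EB'\bar X'^\top\big|^2\ge n^{-C}\big(|B|^2+|B'|^2\big).$$
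The heads are independent, so the claim follows. Lemma S2 thus applies to the density $\mathsf g_t$ of $Z$ for $|t|\le n^{-C}$.

Call $Z$ *good* if head 1 is unfocused on both samples. The set of good $Z$ does not depend on $t$. Averaged over the samples, its complement has probability at most $2p$. We now fix a good $Z$. This fixes every attention vector, so the temperatures play no further role.

**Step 2: incomplete sets of tokens are linearly independent.** The two samples have $J=2L+2$ tokens, including the readout tokens. Call a set of these tokens *incomplete* if it omits at least one marked token from each sample.

Let $\tilde u_i(t)$ be the argument of the first normalization. Take coefficients $(\alpha_0,\alpha,\alpha_0',\alpha')$ supported on an incomplete set. Let $Q$ be the norm of the corresponding combination of the vectors $\tilde u_i(0)$.

Apply Lemma S1 with $\Omega=[V_1/\nu_1,\dots,V_H/\nu_H]$. With overwhelming probability, $\|V_h\|\le n^2$ for all $h$, and for all such coefficients
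$$|(\alpha_0+\alpha_0')e_2+X^\circ\alpha+X'\alpha'|\le7Q,$$
$$\nu_1\big|X^\circ(\alpha_0a+A\alpha)+X'(\alpha_0'a'+A'\alpha')\big|\le7Q.$$
Here the columns of $A$ and $A'$ are the head 1 attention vectors of the context tokens. Call such $V$ *good*. This condition does not involve $t$.

Since $\alpha$ vanishes at a marked position, $|\Pi\alpha|^2\ge|\alpha|^2/k$, and likewise for $\alpha'$. The first inequality and (1) give $|\alpha|+|\alpha'|\le n^CQ$. The second then gives
$$|\alpha_0||\Pi a|+|\alpha_0'||\Pi'a'|\le n^CQ.$$
Because $Z$ is good, $|\alpha_0|+|\alpha_0'|\le n^CQ$.

The first inequality also gives $|\tilde u_i(0)|\ge c/n$, and clearly $|\tilde u_i(0)|\le n^C$. Consequently:

- each $u_i(0)$ has norm in $[1/2,1]$;
- every incomplete set of the $u_i(0)$ has least singular value at least $n^{-C}$;
- each $u_i(t)$ is holomorphic and $n^C$-Lipschitz for $|t|\le n^{-C}$, since $\tilde u_i$ is affine in $t$.

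**Step 3: low-order moments of the MLP are analytic.** Let $w$ be a row of $P$. For a list $I$ of at most $k-1$ tokens, with repetitions allowed, put
$$M_I(t)=\mathbb E_w\prod_{i\in I}\sigma(\langle w,u_i(t)\rangle).$$
The distinct tokens in $I$ form an incomplete set. Their preactivations therefore have covariance at least $n^{-C}$ times the identity at $t=0$. By Lemma S2, $M_I$ extends holomorphically to $|t|\le n^{-C}$, with bound $n^{C|I|}$. This step needs no smoothness of $\sigma$.

Define the $J\times J$ matrix
$$\Gamma(t)_{ij}=\frac1m\big\langle\sigma(Pu_i(t)),\sigma(Pu_j(t))\big\rangle,\qquad\bar\Gamma=\mathbb E_P\Gamma(0).$$
We show that $\bar\Gamma\succeq n^{-C}I$, using Hadamard powers as in Oymak and Soltanolkotabi (2020). Let $\hat u_i=u_i(0)/|u_i(0)|$, and let $\mathsf C$ be the Gram matrix of these vectors.

Fix a token $i$. Since $k\ge3$, there are two incomplete sets that both contain $i$ and together cover all tokens. For each set, Step 2 gives a vector of norm at most $n^C$ whose inner product is $1$ with $\hat u_i$ and $0$ with the rest of the set. The tensor product of these two vectors has inner product $\delta_{il}$ with $\hat u_l\otimes\hat u_l$, for every $l$. Hence $\mathsf C^{\circ2}\succeq n^{-C}I$. By the Schur product theorem, the same bound holds for $\mathsf C^{\circ j}$ for all $j\ge2$.

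Let $D_j$ be the diagonal matrix whose $i$-th entry is the $j$-th orthonormal Hermite coefficient of the activation at token $i$. Then
$$\bar\Gamma=\sum_{j\ge0}D_j\mathsf C^{\circ j}D_j\succeq n^{-C}\sum_{j\ge2}D_j^2\succeq n^{-C}I,$$
where the last step is condition 3 of Definition 1.

**Step 4: averaging over $R$ smooths $F$.** Let $U(t)$ have columns $u_i(t)$. Given $P$, the matrix $U+R^\top\sigma(PU)$ is Gaussian with mean $U$. Its rows are independent with covariance $(\rho^2/d)\Gamma$. Thus $\mathbb E_R\langle F,F'\rangle=\Psi(U,\Gamma)$ for a fixed function $\Psi$ with $|\Psi|\le1$. By Lemma S2, $\Psi$ is holomorphic and bounded by $2$ within distance $n^{-C}$ of $(U(0),\bar\Gamma)$.

Set $q=\lfloor(k-1)/2\rfloor$. Let $\mathcal T(t)$ be the Taylor polynomial of degree $q$ of $\Psi(U(t),\cdot)$ at $\bar\Gamma$, evaluated at $\Gamma(t)$ and averaged over $P$.

As a polynomial in the entries of $\Gamma$, this Taylor polynomial has at most $n^{Cq}$ monomials. Its coefficients are holomorphic in $t$ and bounded by $n^{Cq}$. The rows of $P$ are independent, so the mean of each monomial is an average of products of moments $M_I(t)$, with lists of total length at most $2q\le k-1$. By Step 3, $\mathcal T$ is holomorphic and bounded by $n^{Ck}$ for $|t|\le n^{-C}$.

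Now take $t=\gamma b$. Each entry of $\Gamma(t)$ is an average of $m$ independent variables with bounded subexponential norm. By Step 3 with $|I|=2$, its mean is within $n^C\gamma$ of the corresponding entry of $\bar\Gamma$. Bernstein's inequality gives
$$\big(\mathbb E_P|\Gamma(t)-\bar\Gamma|^{q+1}\big)^{1/(q+1)}\le n^C(m^{-1/2}+\gamma).$$
By Lemma S3, for large $C_0$,
$$\big|\mathbb E_P\Psi(U(t),\Gamma(t))-\mathcal T(t)\big|\le5\big(n^C(m^{-1/2}+\gamma)\big)^{q+1}\le5n^{-2(q+1)}\le5n^{-k}.\tag{2}$$

**Step 5: conclusion.** Define
$$\tilde K(t)=\int_{Z\text{ good}}\mathbb E_V\big[\mathbf 1_{V\text{ good}}\,\mathcal T(t)\big]\,\mathsf g_t(Z)\,dZ .$$
Steps 1 and 4 give property (i). The discarded events have total probability at most $2p+e^{-cn^2}$, and $|\langle F,F'\rangle|\le1$. Together with (2), this gives property (ii). ∎

### C.2 Proof of Theorem 4

With overwhelming probability, the initialization $\Theta$ has norm at most $\Lambda^2$. The model is a composition of $O(\tau)$ operations. Each is holomorphic and $\Lambda^C$-Lipschitz within distance $\Lambda^{-C}$ of any real argument of norm at most $\Lambda^C$. So there is $B=\Lambda^{C\tau}$ such that, whenever $\|X\|\le n$, the map $u\mapsto\psi_{\Theta+u}(X)$ is holomorphic and bounded by $2$ for $|u|\le1/B$.

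For all real arguments, the chain rule gives
$$\|\nabla\psi_\Theta(X)\|\le\big(\Lambda(1+|\Theta|)(1+\|X\|)\big)^{C\tau}.\tag{3}$$
Let $\Psi(u)=\mathbb E[y\,\psi_{\Theta+u}(X)\mathbf 1_{\|X\|\le n}]$. For $|u|\le1$, the omitted inputs contribute at most $\Lambda^{C\tau}e^{-cn^2}$ to $\mathsf{cor}$ and to its derivative. It therefore suffices to bound $\Psi$.

Let $D\le\Lambda$ be the number of parameters, and let $g$ be standard Gaussian in $\mathbb R^D$. Set $h=1/(4B\Lambda^2)$ and $\varepsilon=N^{-1/4}$. The vector $\Theta+hg$ is again a Gaussian initialization, in which the scales of the first $V_h,P,R$ have at most doubled. Theorem 3 and Lemma 1 give $\mathbb E_{\Theta,g}|\Psi(hg)|^2\le C/N$. By Markov's inequality, with probability at least $1-CN^{-1/2}$ over $\Theta$,
$$\mathbb E_g|\Psi(hg)|^2\le\varepsilon^2 .$$

Let $j=\lfloor\log_\Lambda(1/\varepsilon)\rfloor\le\Lambda$, and let $T_j$ be the Taylor polynomial of $\Psi$. We have $\mathbb E|g|^{2j+2}\le(3\Lambda)^{j+1}$. Lemma S3 therefore gives
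$$\|T_j(hg)\|_{L^2}\le\varepsilon+5\Lambda^{-(j+1)}\le6\varepsilon.$$

For the orthonormal Hermite basis $(\mathsf H_\iota)$ of $\mathbb R^D$, Mehler's formula states that
$$\sum_\iota\lambda^{|\iota|}\mathsf H_\iota(x)^2=(1-\lambda^2)^{-D/2}e^{\lambda|x|^2/(1+\lambda)}.$$
Taking $\lambda=\Lambda^{-1/2}$ gives $\sum_{|\iota|\le j}\mathsf H_\iota(x)^2\le4\Lambda^{j/2}$ for $|x|\le1$. By Cauchy–Schwarz and Lemma S3,
$$\sup_{|u|\le h}|\Psi(u)|\le12\Lambda^{j/4}\varepsilon+5\varepsilon\le17N^{-3/16}.$$

The second directional derivatives of $\Psi$ are at most $CB^2$ on this ball. A finite difference with step $N^{-3/32}\le h/2$ gives $\|\nabla\Psi(u)\|\le CB^2N^{-3/32}$ for $|u|\le h/2$. This is at most $N^{-1/12}/2$ when $C_3$ is large. Finally, choose $C_4$ so that $\Lambda^{-C_4\tau}\le h/2$. ∎

### C.3 Proof of Theorem 2

Write $\varepsilon=N^{-1/12}$, and let $T\le N^{1/40}$.

**(a)** Apply Theorem 4 with $\psi=\phi_\theta$. The cross-entropy loss is
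$$\mathcal L=\mathbb E\log\big(2\cosh(f/2)\big)-\tfrac12\langle v,\mathsf{cor}(\theta)\rangle\ge\log2-|v|\varepsilon .$$

**(b)** The update of the readout is
$$v\leftarrow(I-\eta_v\mathsf M)v+\frac{\eta_v}2\mathsf{cor}(\theta),\qquad\mathsf M=\mathbb E\Big[\frac{\tanh(f/2)}{2f}\phi\phi^\top\Big].$$
Here $0\preceq\mathsf M\preceq I/4$. So $|v|\le T\varepsilon$ as long as $\theta$ stays in the ball of Theorem 4. During that time, (3) and $|\tanh(f/2)|\le|v|/2$ give
$$|\nabla_\theta\mathcal L|\le\Lambda^{C\tau}|v|^2+|v|\varepsilon .$$
The total displacement of $\theta$ is then at most $\Lambda^{C\tau}T^3\varepsilon^2\le\Lambda^{C\tau}N^{-11/120}$. For large $C_3$, this is smaller than the radius of the ball. By induction $\theta$ never leaves the ball, and part (a) gives $\mathcal L\ge\log2-T\varepsilon^2\ge\log2-\varepsilon$.

**(c)** For $\psi=\tanh(f/2)$, the sigmoid loss is $\mathcal L=(1-\mathsf{cor})/2$. Consider the process obtained by deleting $\nabla\mathcal L$ from the update. At each time its law is a regular initialization with scales at most $\Lambda$. Theorem 4, (3) and Cauchy–Schwarz show that, under this law,
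$$\mathbb E|\nabla\mathcal L|^2\le N^{-1/6}+\Lambda^{C\tau}N^{-1/4}\le2N^{-1/6}.$$

Given the past, the noisy gradients of the two processes are Gaussians with covariance $\varsigma^2I$ and means $0$ and $\nabla\mathcal L$. By the chain rule, the relative entropy of the gradient-free process with respect to the true one is at most $T\Lambda^2N^{-1/6}$. By Pinsker's inequality, their total variation distance is at most $\Lambda N^{-17/240}\le N^{-1/20}$.

For the gradient-free process, apply Theorem 3 and Lemma 1 to $F=\operatorname{sign}f$ at time $T$. By Markov's inequality, the accuracy exceeds $1/2+N^{-1/4}$ with probability at most $CN^{-1/2}$. Adding the total variation distance proves the claim. ∎

## D Role of Sparse Softmax: Technical Details

In head 1 of the first block, write $We_2=\beta w$, where $w$ is standard Gaussian. The scores of the readout token are $\beta r_j$, where
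$$r_j=w_0\mathbf 1_{j\in S}+\gamma b_jw_1+\omega(\Pi g)_j.\tag{4}$$
Here $\omega=n^{-2}|(w_1,\dots,w_{d-1})|$, and $g\in\mathbb R^L$ is standard Gaussian and independent of $(w,b,S)$.

### D.1 Proof of Lemma 1

Let $\varepsilon=n^{-6}$, and suppose that the head is focused. The unmarked weights are at most $\varepsilon$. The marked weights are within $\varepsilon$ of their mean, which is at least $1/(2n)$. Let $r_+$ and $r_-$ be the largest and smallest $r_j$ on $S$, with attention weights $a_+$ and $a_-$.

For a convex rule we must have $S\subseteq M$. The event $S=M$ has probability at most $\binom Lk^{-1}$, and it is impossible if $M=[L]$. Otherwise choose $l\in M\setminus S$. Then $a_--a_l\ge1/(4n)$, so $\beta>0$ and $r_l<r_-$. Convexity gives
$$(r_+-r_-)(a_--a_l)\le(a_+-a_-)(r_--r_l).$$
Hence $r_+-r_-\le8n\varepsilon\,(r_--r_l)$.

With overwhelming probability, $\omega\in[1/(2n),2/n]$ and $|w_0|,|w_1|,\max_j|g_j|\le n$. Then $r_--r_l\le2n$, and so
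$$r_+-r_-\le16n^2\varepsilon.\tag{5}$$
For a focused top-k head, $\beta(r_+-r_-)=\log(a_+/a_-)\le8n\varepsilon$. Thus (5) also holds for top-k attention when $\beta\ge1/n$.

Condition on $w,b,S$ and one marked coordinate of $g$, with $\omega\ge1/(2n)$. By (4), inequality (5) confines each of the other $k-1$ marked coordinates to an interval of length $64n^3\varepsilon\le n^{-2}$. This has probability at most $n^{-2(k-1)}\le n^{-k}$. Adding the excluded events, and using $\binom Lk\le n^k$, proves the lemma. ∎

### D.2 Proof of Theorem 1

Constants $C$ may now depend on $C_0$, but not on $C_1$.

**The mask removes the noise.** With probability at least $0.45$, we have $w_0\ge1/10$ and $|w|\le2n$. Fix such a $w$. Every other condition that we impose on the weights holds with probability $1-o(1)$.

Call an input *typical* if $\|X\|\le n$ and, for every $j$, the last two terms of (4) sum to at most $1/40$ in absolute value. An input is typical with overwhelming probability.

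Let $\mathcal B$ be the ball of radius $\beta^2$ around the initial $\theta$. For $\theta\in\mathcal B$ and a typical input, the top-k mask of the readout token is $S$, and the retained scores differ by at most $\beta$. Hence $|Xa-z_s|\le Cn\beta$.

Using the initial weights, define
$$u_s=\mathsf{LN}(e_2+Vz_s),\qquad\tilde h_s=u_s+R^\top\sigma(Pu_s).$$
Let $h_s$ be the result of applying the remaining normalizations to $\tilde h_s$. The vectors $e_2,Ve_0,Ve_1$ have Gram matrix $I+o(1)$. So $|u_s|=1-o(1)$, and the cosine between distinct $u_s$ lies in $[0,1-c\gamma^2/n^2]$. By Lemma S1, $|\tilde h_s|\ge1/8$. Thus $h_s$ is a positive multiple of $\tilde h_s$, with norm $1-O(n^{-4})$.

On $\mathcal B$, the rest of the first block is $n^CG\sqrt m$-Lipschitz in $Xa$ and in its weights. The later blocks have $\|V\|,\|R\|\le\beta^2$ and act on tokens of norm at most $1$. Their branches are therefore negligible, whichever masks they select. For large $C_1$,
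$$|\phi_\theta(X)-h_s|\le n^{-C_1}\quad\text{for all }\theta\in\mathcal B\text{ and all typical }X.\tag{6}$$

**A good readout exists for $\sigma_G$.** The ReLU kernel at vectors $u,u'$ with cosine $t$ is $|u||u'|\,\mathsf k(t)$, where
$$\mathsf k(t)=\frac{\sqrt{1-t^2}+t(\pi-\arccos t)}{2\pi}$$
(Cho and Saul, 2009). Since $\mathsf k''(t)=1/(2\pi\sqrt{1-t^2})$, all its Taylor coefficients are nonnegative. The coefficient of each even degree $j\ge2$ is at least $cj^{-5/2}$.

For an even $j$ of order $n^3/\gamma^2$, the $j$-th Hadamard power of the cosine matrix of the $u_s$ is at least $I/2$. So their kernel matrix is at least $n^{-C}I$.

By Chebyshev's inequality and $|\sigma_G-\mathsf{ReLU}|\le1/G$, the same bound holds for the Gram matrix of the vectors $\sigma_G(Pu_s)/\sqrt m$ when $C_1$ is large. By Lemma S1, the matrix with columns $h_s$ has least singular value at least $n^{-C}$. Hence there is $v^*$ with $|v^*|\le n^C$ and $\langle v^*,h_s\rangle=3y_s\log n$ for all $s$.

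Choose $C_1$ so that $|v^*|^2\le n^{C_1-2}$. By (6), typical inputs have margin at least $2\log n$. The loss on any other input is at most $1+|v^*|$. Therefore
$$\mathcal L(v^*,\theta)\le2n^{-2}\quad\text{for all }\theta\in\mathcal B.\tag{7}$$

**Part (a).** We use a standard argument for the logistic loss (see Ji and Telgarsky, 2020). Let $T=n^{C_1}$, and let $\ell_t(v)$ be the batch loss at step $t$, with $\theta_t$ held fixed. It is convex. It satisfies $|\nabla\ell_t|^2\le\ell_t$, because $|\phi|\le1$. Expanding the update gives
$$\ell_t(v_t)\le2\ell_t(v^*)+|v_t-v^*|^2-|v_{t+1}-v^*|^2 .$$
Sum this until time $T$ or the first exit from $\mathcal B$, and take expectations. By (7), the expected sum of the test losses is at most $5Tn^{-2}$. So the sum is at most $T/n$ with probability at least $1-5/n$.

Before the exit, $|v_t|\le T$. By the chain rule, the gradient in $\theta$ has expected norm at most a fixed power of $n$, whose exponent depends only on $C_1$ and $\tau$. For large $C_2$, the expected total displacement of $\theta$ is therefore $o(\beta^2)$. An exit has probability $o(1)$, which proves (a).

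**Part (b).** For a standard Gaussian vector $g$,
$$\mathbb E\big[\sin(G\langle g,u\rangle)\sin(G\langle g,u'\rangle)\big]=\tfrac12\big(e^{-G^2|u-u'|^2/2}-e^{-G^2|u+u'|^2/2}\big).$$
So the vectors $\sigma(Pu_s)/\sqrt m$ have inner products $\frac12\delta_{ss'}+O(1/n)$. A Gaussian map into dimension $d=n^2$ preserves these up to $O(\sqrt{\log n}/n)$. Since $\rho=n$, the residual $u_s$ has relative size $O(1/n)$ in $\tilde h_s$. Hence
$$\langle h_s,h_{s'}\rangle=\delta_{ss'}+O(\sqrt{\log n}/n).$$

At $v=0$ the gradient in $\theta$ vanishes. For large $C_2$, the noise and the weight decay leave $\theta$ in $\mathcal B$. Let $\pi_s$ be the probability of the sum $s$. After one step,
$$v=\frac n4\sum_s\pi_sy_sh_s+o(1).$$
By (6), a typical input with sum $s$ has margin at least $n\pi_s/4-O(\sqrt{\log n})$.

We have $|s|\le n^{3/5}$ with probability $1-o(1)$. The values in this range with $\pi_s<n^{-2/3}$ have total mass $o(1)$. So the margin tends to infinity outside a set of inputs of probability $o(1)$. The sigmoid loss is bounded, which proves (b).

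**Part (c).** The scores of the readout token are exactly $4C_1(\log n)\mathbf 1_S$. The full softmax is uniform on $S$ and places mass at most $\beta$ outside $S$. Again $|Xa-z_s|\le Cn\beta$ on typical inputs. The bounds (6) and (7) therefore hold for these weights, with the same $v^*$. ∎
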